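\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\pr}{\mathsf p}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Certifying the Manifold Hypothesis from Density Derivatives\\ with Dimension-Free Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

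\begin{document}
\maketitle

\begin{abstract}
Let $P_\sigma$ be the density obtained by adding Gaussian noise of level $\sigma$ to a probability measure $\mu$ on $\R^D$. If $\mu$ is a smooth measure on a $d$-dimensional submanifold and the noise is small, then $I+\sigma^2\nabla^2\log P_\sigma$ has $d$ eigenvalues near one and the others near zero. We prove a quantitative converse that makes no assumption on $\mu$ and whose constants depend neither on $D$ nor on $d$. Let $\cE$ be the expected deviation of the eigenvalues from this pattern, accumulated over the noise levels below $\sigma$. Then, up to an error $C(\sqrt{\cE}+\cE/\theta^2)$ in total variation, $\mu$ is a mixture of $d$-dimensional Gaussians of width $\sigma$ lifted to graphs of slope at most $\theta$. In the local form of this estimate both terms are sharp, and a version holds when only a finite range of noise levels is available. In the other direction, a Gaussian on a graph of slope $\theta$ has energy at most $3\theta^2$, and the uniform measure on a manifold of reach $\tau$ has accumulated deviation $O(d^2\sigma^2/\tau^2)$ in every ambient dimension. Given access to the Hessian, the manifold hypothesis can therefore be certified from a number of observations that is independent of both dimensions.
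\end{abstract}

\section{Introduction}
Geometric inference usually starts from the assumption that the data lie near a $d$-dimensional submanifold of $\R^D$. \citet{CLY} argue that the geometry of this submanifold should be inferred rather than imposed, and they recover it from derivatives of the noisy density $P_\sigma$. In particular, they show that the Hessian of $\log P_\sigma$ has a spectral gap, which reveals the dimension and the tangent spaces. The existence of the manifold remains a hypothesis in their work. We ask whether it can be inferred as well: if the Hessian has the spectrum that a manifold would produce, must there be a manifold, and how much of the data does it carry?

Most of the literature goes from the manifold to the spectrum. This includes the analysis of multiscale principal components \citep{LMR}, of scores and their Jacobians in diffusion models \citep{Stanczuk,Ventura}, of log-density ridges \citep{QY}, and of supports with boundaries and corners \citep{BD}. In applications the reasoning is often reversed, and an observed gap is read as evidence for a manifold. The test of \citet{FMN} does apply to general distributions, with a sample size that is independent of $D$ but exponential in $d$. See also \citet{Choi} for conditional certificates.

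The closest converses come from quantitative rectifiability, initiated by \citet{Jones} and \citet{DS}. Rectifiable measures have been characterized by square-summability over scales of least-squares flatness coefficients, under density assumptions \citep{Tolsa,AT}. They have also been characterized through transport distances to flat measures, under a doubling condition \citep{ATT} and without one \citep{Dabrowski}. \citet{ENV} prove effective versions in Hilbert space, which are thus free of the ambient dimension. The quantitative estimates in this theory rest on covering arguments, and their constants depend on the intrinsic dimension.

We prove a converse that uses only Hessian eigenvalues, requires no density or doubling condition, and has absolute constants. Its conclusion is in total variation, so it both places the data on graphs and identifies their distribution there. To our knowledge, no rectifiability theorem of this kind was known with constants independent of $d$.

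The proof replaces cubes and coverings by the path along which noise is removed from one observation. This is the stochastic localization process of \citet{Eldan}, in the filtering form of \citet{EM}; \citet{ELS} used a related process to approximate measures with small log-Sobolev deficit by Gaussian mixtures. There are three steps. First, an It\^o inequality shows that the eigenvalues of the Hessian control the third derivative, and hence the rotation of the eigenvectors. Second, two nearby points can produce the same noisy observation, which forces them onto a common graph. Overlap of heat kernels plays a similar role in the Lusin-type theorem of \citet{ABT}. Third, a change of drift shows that the tangential coordinate is nearly Gaussian. For this we adapt a device of \citet{EMZ} to a diffusion matrix that converges to a random limit.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:charts} passes from eigenvalues to geometry, and Section~\ref{sec:converse} from geometry to eigenvalues. Section~\ref{sec:sample} gives the sample-level certificate. The proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app:lemmas}.

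\subsection{Main Results}
Let $\mu$ be any Borel probability measure on $\R^D$, and fix an integer $1\le d\le D$. Let $Y_\sigma$ have density $P_\sigma=\mu*\mathcal N(0,\sigma^2I_D)$, and let $\lambda_1\ge\dots\ge\lambda_D\ge0$ be the eigenvalues of $I+\sigma^2\nabla^2\log P_\sigma(Y_\sigma)$. Define
\[
\Delta(\sigma)=\E\Big[\sum_{i\le d}(1-\lambda_i)^2+\sum_{i>d}\lambda_i(1+\lambda_i)\Big],
\qquad
\cE(\sigma)=\Delta(\sigma)+2\int_0^\sigma\Delta(r)\frac{dr}{r}.
\]
A Gaussian chart of width $\sigma$ and slope $\theta$ is the law $\mathcal N(0,\sigma^2I_d)$ lifted to the graph of a map whose derivative has Frobenius norm at most $\theta$. Below, $C$ is an absolute constant.
\begin{itemize}
\item \emph{The spectrum forces a manifold} (Theorem~\ref{th:main}). For every $\theta\in(0,1]$, the conditional law of the clean point given $Y_\sigma$ is, on average, within total variation distance
\[
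C\big(\sqrt{\cE(\sigma)}+\cE(\sigma)/\theta^2\big)
\]
of a single Gaussian chart. Hence $\mu$ is equally close to a mixture of charts. If only the noise levels in $[\sigma_0,\sigma]$ are controlled, most of the data lie within $\theta\sigma_0$ of the graphs (Theorem~\ref{th:local}).
\item \emph{The condition is also necessary} (Theorem~\ref{th:chart} and Corollary~\ref{co:equiv}). A law is close in total variation to a chart of small slope if and only if it is close to a law of small energy. The bounds in both directions have absolute constants.
\item \emph{The classical model satisfies it} (Theorem~\ref{th:reach}). For the uniform measure on a manifold of reach $\tau$, we have $\int_0^\sigma\Delta(r)\,dr/r\le Cd^2\sigma^2/\tau^2$ on an explicit range of $\sigma$ that does not depend on $D$.
\item \emph{It can be checked} (Corollary~\ref{co:test}). Given the Hessian, $N$ noisy observations yield an upper confidence bound for the above errors, in which sampling adds a term of order $1/N$ to the energy.
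\end{itemize}

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{The Noisy Density and the Spectral Defect}
Let $X\sim\mu$, let $W$ be an independent standard Brownian motion in $\R^D$, and put $Y_\sigma=X+W_{\sigma^2}$. Write $\mu_{y,\sigma}(dx)\propto e^{-|x-y|^2/2\sigma^2}\mu(dx)$ for the law of $X$ given $Y_\sigma=y$. With $\mathcal H_\sigma=\nabla^2\log P_\sigma$, differentiation under the integral gives Tweedie's formula
\[
J_\sigma(y):=I+\sigma^2\mathcal H_\sigma(y)=\sigma^{-2}\Cov(\mu_{y,\sigma})=\nabla_y\E[X\mid Y_\sigma=y].
\]
For a matrix $B\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, let $Q(B)$ be the orthogonal projector onto $d$ leading eigenvectors, with ties broken measurably. The range $\widehat T_y$ of $Q(J_\sigma(y))$ is the tangent space estimator of \citet{CLY}. Set $b(B)=\sum_{i>d}\lambda_i$. This is the minimum of $\tr((I-Q)B)$ over orthogonal projectors $Q$ of rank $d$, so $b$ is concave. The \emph{spectral defect} of $B$ is
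\begin{equation}\label{eq:defect}
\delta(B)=\|B-Q(B)\|_F^2+b(B)=3b(B)+d-\tr(2B-B^2).
\end{equation}
Thus $\Delta(\sigma)=\E\,\delta(J_\sigma(Y_\sigma))$. With the convention $\Delta(0)=0$, we define for $0\le\sigma_0<\sigma$
\[
\cE(\sigma_0,\sigma)=\Delta(\sigma_0)+\Delta(\sigma)+2\int_{\sigma_0}^\sigma\Delta(r)\frac{dr}r,
\qquad \cE(\sigma)=\cE(0,\sigma).
\]

\subsection{Gaussian Charts}
\begin{definition}
A \emph{Gaussian chart} of width $\sigma$ and slope $\theta$ is the law of $a+U+f(U)$, where $a\in\R^D$, $V$ is a $d$-dimensional subspace, $U\sim\mathcal N(0,\sigma^2I_V)$, and $f\colon V\to V^\perp$ is Lipschitz with $\|\nabla f\|_F\le\theta$ almost everywhere. The set of these laws is denoted by $\cC(\sigma,\theta)$.
\end{definition}
Since the slope is measured in the Frobenius norm, the map $u\mapsto u+f(u)$ distorts both lengths and $d$-dimensional volumes by a factor of at most $e^{\theta^2/2}$.

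\subsection{Localization and Local Energies}
Let $\mathcal P$ be the set of probability measures on $\R^D$ with all exponential moments finite. It contains all posteriors $\mu_{y,\sigma}$ and all Gaussian charts. For $\nu\in\mathcal P$, take $X\sim\nu$ and an independent Brownian motion $W'$. For $s\ge0$ write $t=e^s$, and let $(\cF_s)$ be the filtration generated by
\[
\omega_s=(t-1)X+W'_{t-1}.
\]
Define
\[
a_s=\E[X\mid\cF_s],\qquad B_s=t\Cov(X\mid\cF_s),\qquad
T_s^i=t^{3/2}\,\E\big[(X-a_s)_i\,(X-a_s)^{\otimes2}\mid\cF_s\big].
\]
By Bayes' formula these are deterministic functions of $(s,\omega_s)$. Their moments are bounded on bounded time intervals, and $a_s\to a_\infty:=X$ almost surely. We abbreviate $\delta_s=\delta(B_s)$, $Q_s=Q(B_s)$, and $\|T_s\|^2=\sum_i\|T^i_s\|_F^2$.

The basic equation of stochastic localization \citep{Eldan,EM} is $d\,\E[\phi(X)\mid\cF]=\Cov(\phi(X),X\mid\cF)\cdot dw$, where $w$ is a Brownian motion of the observation filtration in the time variable $t$. Applying it to first and second moments and changing time to $s$ gives
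\begin{equation}\label{eq:sde}
da_s=e^{-s/2}B_s\,d\beta_s,\qquad dB_s=(B_s-B_s^2)\,ds+\sum_iT_s^i\,d\beta_s^i,
\end{equation}
where $\beta$ is a standard $(\cF_s)$-Brownian motion.

For a horizon $0<S\le\infty$, with $\delta_\infty:=0$, let
\[
\Sigma_S=\delta_0+\delta_S+\int_0^S\delta_s\,ds,\qquad
\Xi_S=\begin{cases}1&\text{if $\delta_s\ge1/16$ for some $s\le S$},\\ \min\{1,\Sigma_S\}&\text{otherwise.}\end{cases}
\]
The \emph{local energy} of $\nu$ and its truncation are $\cE_S[\nu]=\E\Sigma_S$ and $\cE^\flat_S[\nu]=\E\Xi_S$.

These are related to $\mu$ as follows. Let $\nu_y$ be the law of $X/\sigma$ given $Y_\sigma=y$. By time inversion, $tY_{\sigma/\sqrt t}/\sigma$ equals $tX/\sigma$ plus a Brownian motion in $t$. Hence, given $Y_\sigma=y$, the process $J_r(Y_r)$ with $r=\sigma e^{-s/2}$ is the process $B_s$ associated with $\nu_y$, and $T_s=r^3\nabla^3\log P_r(Y_r)$. In particular,
\begin{equation}\label{eq:average}
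\cE(\sigma_0,\sigma)=\E\,\cE_S[\nu_{Y_\sigma}],\qquad S=2\log(\sigma/\sigma_0).
\end{equation}

\subsection{Generic Notation}
We write $\gamma_d=\mathcal N(0,I_d)$, and $\TV$ for the total variation distance to a measure or to a set of measures. The largest principal angle between two subspaces is $\Theta$. The letters $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line.

\section{From Hessian Eigenvalues to Geometry}\label{sec:charts}
The theorems and the corollary of this section are proved in Section~\ref{sec:pf-charts}, and the two lemmas in Appendix~\ref{app:lemmas}.

\subsection{The Structure Theorem}
\begin{theorem}\label{th:main}
For all $1\le d\le D$, every probability measure $\mu$ on $\R^D$, every $\sigma>0$, and every $\theta\in(0,1]$,
\[
\E\,\TV\big(\mu_{Y_\sigma,\sigma},\,\cC(\sigma,\theta)\big)\le C\Big(\sqrt{\cE(\sigma)}+\frac{\cE(\sigma)}{\theta^2}\Big).
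\]
The same bound holds for the distance from $\mu$ to the set of countable mixtures of elements of $\cC(\sigma,\theta)$.
\end{theorem}

This follows from a local statement, which also covers a finite range of noise levels.

\begin{theorem}\label{th:local}
Let $\nu\in\mathcal P$ and $0<S\le\infty$, and put $h=e^{-S/2}$ and $\varepsilon=\cE_S^\flat[\nu]$. Choose orthonormal coordinates $x=(u,z)\in\R^d\times\R^{D-d}$ in which $a_0=0$ and $Q_0$ projects onto the first factor. Write $\pr x=u$.
\begin{itemize}
\item[(i)] For every $\theta\in(0,1]$ there is a Lipschitz map $f\colon\R^d\to\R^{D-d}$ with $\|\nabla f\|_F\le\theta$ almost everywhere and
\[
\nu\{(u,z):|z-f(u)|>\theta h\}\le C\varepsilon/\theta^2 .
\]
\item[(ii)] If $Z\sim\gamma_d$ is independent of $a_S$, then the law of $\pr a_S+hZ$ is within total variation distance $C\sqrt\varepsilon$ of $\gamma_d$.
\end{itemize}
\end{theorem}

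For $\nu=\nu_y$ we have $h=\sigma_0/\sigma$. In the original units, (i) says that most of the posterior lies within $\theta\sigma_0$ of one graph over $\widehat T_y$, and (ii) says that it fills this graph at resolution $\sigma_0$. When $\sigma_0=0$, most of the posterior lies exactly on the graph, and the tangential coordinate of $X$ itself is nearly Gaussian.

A measure is called $d$-rectifiable if it is absolutely continuous with respect to $d$-dimensional volume on a countable union of Lipschitz graphs. It then has a tangent space $T_x$ at almost every point.

\begin{corollary}\label{co:tangent}
If $\int_0^1\Delta(r)\,dr/r<\infty$, then $\mu$ is $d$-rectifiable, and for all $\sigma>0$ and $\theta\in(0,1]$,
\[
\PP\big\{\sin\Theta(\widehat T_{Y_\sigma},T_X)>\theta\big\}\le C\cE(\sigma)/\theta^2.
\]
\end{corollary}
Thus the eigenvalues of the Hessian give an error bound for the tangent estimator built from its eigenvectors.

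\subsection{Eigenvalues Control Eigenvectors}
The energy $\cE$ involves only expectations at fixed noise levels, and it ignores eigenvectors. The next two lemmas show that it nevertheless keeps the spectral gap open along the whole path and keeps the leading eigenspace nearly fixed.

\begin{lemma}\label{lem:trunc}
For all $\nu\in\mathcal P$ and $0<S\le\infty$, we have $\cE^\flat_S[\nu]\le C\cE_S[\nu]$.
\end{lemma}

\begin{lemma}\label{lem:stop}
Suppose $\varepsilon=\cE^\flat_S[\nu]<1$. Then $\delta_0\le\varepsilon$, and there is a stopping time $\zeta\le S$ up to which $\delta_s\le1/16$ and $\|Q_s-Q_0\|_F\le1/4$, such that
\[
\PP(\zeta<S)+\E\sup_{s\ge0}\|Q_{s\wedge\zeta}-Q_0\|_F^2+\E\int_0^\zeta\big(\delta_s+\|T_s\|^2\big)ds\le C\varepsilon.
\]
Moreover, $Q_{s\wedge\zeta}$ is the sum of a continuous martingale with expected quadratic variation at most $C\varepsilon$ and a continuous process with expected total variation at most $C\varepsilon$, both measured in the Frobenius norm.
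\end{lemma}

\section{From Geometry to Hessian Eigenvalues}\label{sec:converse}
The results of this section are proved in Section~\ref{sec:pf-converse}.

\subsection{The Energy of a Chart}
\begin{theorem}\label{th:chart}
Let $f\colon\R^d\to\R^{D-d}$ be Lipschitz with $\int\|\nabla f\|_F^2\,d\gamma_d\le1$, and let $\nu$ be the law of $(U,f(U))$ with $U\sim\gamma_d$. Then
\[
\cE_\infty[\nu]\le3\int\|\nabla f\|_F^2\,d\gamma_d.
\]
\end{theorem}
The bound on the $D-d$ small eigenvalues is a Gaussian analogue of the theorem of \citet{Dorronsoro} on affine approximation. Combining Theorems~\ref{th:local} and~\ref{th:chart} gives an equivalence.

\begin{corollary}\label{co:equiv}
For a probability measure $\nu$ on $\R^D$, define
\[
\mathcal D[\nu]=\inf_{0<\theta\le1}\big\{\TV(\nu,\cC(1,\theta))+\theta^2\big\},\qquad
\cE^*[\nu]=\inf_{\nu'\in\mathcal P}\big\{\TV(\nu,\nu')+\cE_\infty[\nu']\big\}.
\]
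Then $\frac13\cE^*[\nu]\le\mathcal D[\nu]\le C\sqrt{\cE^*[\nu]}$.
\end{corollary}

\begin{remark}[Sharpness]
Neither bound in Theorem~\ref{th:local} can be improved beyond its constant.

First let $d=D$ and $\nu=\mathcal N(0,(1+\kappa)I_d)$ with $0<\kappa\le1$. Then $0\preceq B_s-I\preceq\kappa e^{-s}I$, and the charts are the translates of $\gamma_d$. For $d=1$ the energy is at most $2\kappa^2$, while every chart is at distance at least $c\kappa$. So the square root is needed. For fixed $\kappa$ and $d\to\infty$ the distance tends to one, so the sum over eigenvalues in $\delta$ cannot be replaced by a maximum.

Next let $d=1$, $D=2$, and $\theta\le1/10$. Let $f'$ equal $3\theta$ and $-3\theta$ on two disjoint intervals of Gaussian measure $p$ each, and vanish elsewhere. By Theorem~\ref{th:chart}, the energy is at most $54p\theta^2$. A graph of slope $\theta$ over any line meets one of the two tilted segments in a null set, so it misses mass at least $p$. Hence the term $\varepsilon/\theta^2$ is needed.
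\end{remark}

\subsection{Submanifolds of Positive Reach}
\begin{theorem}\label{th:reach}
Let $M\subset\R^D$ be a compact $C^2$ submanifold without boundary, of dimension $d$, reach $\tau$, and volume $V_M$. Let $\mu$ have a positive $C^1$ density $p$ on $M$, with Fisher information $\mathcal I=\E|\nabla^M\log p(X)|^2$. Put $v_M=V_M/(\kappa_d\tau^d)$, where $\kappa_d$ is the volume of the unit ball of $\R^d$. If $\sigma^2(d+\log^+v_M)\le2^{-10}\tau^2$, then
\[
\int_0^\sigma\Delta(r)\frac{dr}r\le C\sigma^2\Big(\frac{d^2}{\tau^2}+\mathcal I\Big).
\]
In particular, $\cE(r)$ satisfies a bound of the same form for some $r\in[\sigma/2,\sigma]$.
\end{theorem}
The uniform measure considered by \citet{CLY} has $\mathcal I=0$. Their expansions are pointwise and hold inside the tube of radius $\tau$. Theorem~\ref{th:reach} is an averaged statement, but it remains valid when $\sigma\sqrt D\gg\tau$, where the noise vector is much longer than the radius of that tube.

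\section{Sample-Level Certificates}\label{sec:sample}
Suppose that we observe $N$ independent points from $P_{\sigma_0}$, or from $\mu$ if $\sigma_0=0$, and that we can evaluate $\mathcal H_r$ for $\sigma_0\le r\le\sigma$. Adding further Brownian noise to the $j$-th point produces a copy of the path $(Y_r)_{\sigma_0\le r\le\sigma}$. The eigenvalues of $J_r(Y_r)$ along this path determine a copy $\Xi^{(j)}\in[0,1]$ of $\Xi_S$, where $S=2\log(\sigma/\sigma_0)$. For $\alpha\in(0,1)$, set
\[
\widetilde\cE=\frac2N\sum_{j=1}^N\Xi^{(j)}+\frac{2\log(1/\alpha)}N.
\]
\begin{corollary}\label{co:test}
For every $\mu$, the following holds with probability at least $1-\alpha$. The errors in (i) and (ii) of Theorem~\ref{th:local} for $\nu_y$, averaged over $y\sim P_\sigma$, are at most $C\widetilde\cE/\theta^2$ and $C\widetilde\cE^{1/2}$, respectively. Moreover, $\E\widetilde\cE\le C\cE(\sigma_0,\sigma)+2\log(1/\alpha)/N$.
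\end{corollary}
\begin{proof}
Let $\bar\varepsilon=\E\,\Xi^{(1)}=\E\,\cE^\flat_S[\nu_{Y_\sigma}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp(-\sum_j\Xi^{(j)})\le e^{-N\bar\varepsilon/2}$. Markov's inequality gives $\PP(\widetilde\cE<\bar\varepsilon)\le\alpha$. The first claim now follows from Theorem~\ref{th:local} and Jensen's inequality, and the second from Lemma~\ref{lem:trunc} and~\eqref{eq:average}.
\end{proof}

\begin{remark}[Scope]
The corollary takes the Hessian as given and says nothing about the cost of learning it. Also, the conclusion is a family of Lipschitz charts that carries most of the mass. We do not claim that they assemble into one closed manifold of prescribed reach.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:charts}}\label{sec:pf-charts}
Theorem~\ref{th:local} is trivial if $\varepsilon=1$. We assume $\varepsilon<1$ and let $\zeta$ be the stopping time of Lemma~\ref{lem:stop}.

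\subsubsection{Proof of Theorem~\ref{th:local}(i)}
\begin{proof}
We may assume $d<D$. Fix $0<\eta\le1/160$; at the end we take $\eta=\theta/C$. Put $n=\lfloor S\rfloor\in\{0,1,\dots,\infty\}$ and $h_k=e^{-k/2}$. For finite $S$ we have $h_{n+1}<h\le h_n$.

\emph{Step 1: the good set.}
Call a pair $(s,\omega)$ \emph{admissible} if the corresponding values of $\delta_s$ and $Q_s$ satisfy $\delta_s\le1/16$ and $\|Q_s-Q_0\|_F\le\eta$. The plane $a_s+\operatorname{ran}Q_s$ is then the graph of an affine map $\ell=\ell_{s,\omega}\colon\R^d\to\R^{D-d}$. In terms of the principal angles $\phi_i$ between the ranges of $Q_s$ and $Q_0$,
\[
\|\nabla\ell\|_F^2=\sum_i\tan^2\phi_i\le2\sum_i\sin^2\phi_i=\|Q_s-Q_0\|_F^2\le\eta^2.
\]
Also $|z-\ell(u)|\le2|(I-Q_s)(x-a_s)|$ for every $x=(u,z)$. We say that $(s,\omega)$ \emph{fits} $x$ if it is admissible and $|z-\ell(u)|\le\eta e^{-s/2}$.

For an integer $1\le k\le n$, let $m_{k,x}$ be the law of $(s,\omega)$ when $s$ is uniform on $[k-1,k]$ and $\omega\sim\mathcal N((t-1)x,(t-1)I)$. Since $t-1\le h_k^{-2}$,
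\begin{equation}\label{eq:overlap}
|x-x'|\le h_k\quad\Longrightarrow\quad\TV(m_{k,x},m_{k,x'})\le(2\pi)^{-1/2}<0.4.
\end{equation}
Let $G$ be the set of points $x=(u,z)$ such that $|z|\le\eta$ and $m_{k,x}\{(s,\omega)\text{ fits }x\}\ge0.9$ for every such $k$.

For every $k$, the Lebesgue measure of the set of $s\in[k-1,k]$ for which $(s,\omega_s)$ does not fit $X$ is at most
\[
F=\mathbf 1_{\{\zeta<S\}}+\eta^{-2}\sup_{s\ge0}\|Q_{s\wedge\zeta}-Q_0\|_F^2+4\eta^{-2}\int_0^\zeta e^s|(I-Q_s)(X-a_s)|^2ds.
\]
The last integrand has conditional expectation $b(B_s)\le\delta_s$ given $\cF_s$. Hence $\E F\le C\varepsilon/\eta^2$ by Lemma~\ref{lem:stop}. Moreover, $\int|z|^2d\nu=b(B_0)\le\varepsilon$. Markov's inequality, applied to $\E[F\mid X]$ and to $|z|^2$, gives
\begin{equation}\label{eq:good}
\nu(G^c)\le C\varepsilon/\eta^2.
\end{equation}
If $G$ is empty, the claim holds with $f=0$. Assume from now on that it is not.

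\emph{Step 2: a Lipschitz graph.}
Let $x=(u,z)$ and $x'=(u',z')$ be distinct points of $G$. Suppose that $|x-x'|\le h_k$ for some $1\le k\le n$, and take the largest such $k$. By~\eqref{eq:overlap}, some pair $(s,\omega)$ with $s\in[k-1,k]$ fits both points. Therefore $|z-z'|\le\eta|u-u'|+2\eta h_{k-1}$, and $h_{k-1}=eh_{k+1}\le e\max\{|x-x'|,h\}$. If there is no such $k$, then $\max\{|x-x'|,h\}>h_1$ and $|z-z'|\le2\eta$. In both cases $|z-z'|\le8\eta(|x-x'|+h)$, and so
\[
|z-z'|\le16\eta\,(|u-u'|+h).
\]
Choose a maximal subset of $G$ whose $u$-coordinates are $h$-separated; if $h=0$, take all of $G$. This subset is the graph of a $32\eta$-Lipschitz map. Extend the map by Kirszbraun's theorem and compose it with the projection onto the closed ball of radius $\eta$. We obtain a $32\eta$-Lipschitz map $g\colon\R^d\to\R^{D-d}$ with
\[
|g|\le\eta,\qquad |z-g(u)|\le64\eta h\quad\text{for }(u,z)\in G.
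\]

\emph{Step 3: the Frobenius bound at one scale.}
So far only the operator norm of $\nabla g$ is controlled. To control the Frobenius norm, we replace $g$ by averages of the affine maps $\ell$. Let $\rho(u)=\operatorname{dist}(u,\pr G)$ and $x(u)=(u,g(u))$. Fix $1\le k\le n$. For admissible $(s,\omega)$ define
\[
w(u)=\min\Big\{1,\Big(2-\frac{|\ell(u)-g(u)|}{100\eta h_k}\Big)_+\Big\},
\]
and let $w=0$ for all other pairs. On the open set $\{\rho<h_k/2\}$ put
\[
f_k(u)=\frac1{\bar w(u)}\int w(u)\,\ell(u)\,dm_{k,x(u)},\qquad \bar w(u)=\int w(u)\,dm_{k,x(u)}.
\]

We claim that $\bar w\ge1/2$ on this set. Take $x'=(u',z')\in G$ with $|u-u'|<h_k/2$. Then $|g(u)-z'|\le80\eta h_k$, so $|x(u)-x'|\le h_k$. By~\eqref{eq:overlap}, the pair $(s,\omega)$ fits $x'$ with $m_{k,x(u)}$-probability at least $1/2$. For such a pair, $|\ell(u)-g(u)|\le(\frac12+\sqrt e+80)\eta h_k$, and hence $w(u)=1$. This proves the claim.

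By construction,
\begin{equation}\label{eq:fk}
|f_k-g|\le200\eta h_k .
\end{equation}
Furthermore, $|\ell-f_k|\le400\eta h_k$ wherever $w>0$, and $|\nabla w|\le1/h_k$. Write $\omega=(t-1)x(u)+\sqrt{t-1}\,\xi$, so that $\xi$ is standard Gaussian and independent of $s$ under $m_{k,x(u)}$. Taking weak derivatives under the integral, we get
\[
\bar w\,\nabla f_k=\int\Big[w\nabla\ell+(\ell-f_k)\otimes\nabla w\Big]dm_{k,x(u)}
+\Big(\int\sqrt{t-1}\;w\,(\ell-f_k)\otimes\xi\;dm_{k,x(u)}\Big)\nabla x(u).
\]
The first integrand has Frobenius norm at most $\eta+400\eta$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E[\psi\otimes\xi]\|_F^2\le\E|\psi|^2$ for every random vector $\psi$. The second integral therefore has Frobenius norm at most $400\eta$. Since $\|\nabla x(u)\|_{\mathrm{op}}\le2$, we conclude that $\|\nabla f_k\|_F\le C\eta$ almost everywhere.

\emph{Step 4: gluing the scales.}
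We glue as in Whitney's extension theorem. Set $f_0=0$, which also satisfies~\eqref{eq:fk}. Let $\varphi$ equal $1$ on $[0,\frac13]$, vanish on $[\frac25,\infty)$, and be linear in between. Put $\varphi_k=\varphi(\rho/h_k)$, and for finite $j\le n$ let
\[
f^{(j)}=\sum_{k=1}^j\varphi_k\,(f_k-f_{k-1}).
\]
The layers $\{h_k/3\le\rho\le2h_k/5\}$ are disjoint. So, near any point, $f^{(j)}$ equals either some $f_k$ or some $(1-\varphi_k)f_{k-1}+\varphi_kf_k$. By~\eqref{eq:fk}, $|f_k-f_{k-1}|\,|\nabla\varphi_k|\le C\eta$. Hence $\|\nabla f^{(j)}\|_F\le C\eta$ almost everywhere. Also $f^{(j)}=f_j$ on $\pr G$.

If $n<\infty$, let $f=f^{(n)}$. If $n=\infty$, the maps $f^{(j)}$ converge uniformly by~\eqref{eq:fk}. We let $f$ be their limit, and the gradient bound passes to $f$ by weak convergence. In either case $|z-f(u)|\le400\eta h$ on $G$. Taking $\eta=\theta/C$ with $C$ large and using~\eqref{eq:good} finishes the proof.
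\end{proof}

\subsubsection{Proof of Theorem~\ref{th:local}(ii)}
\begin{proof}
Regard $\pr$ as a $d\times D$ matrix. For $s<\zeta$ put $\Gamma_s=\pr B_s$ and $\Lambda_s=\pr Q_s$. For $s\ge\zeta$ put $\Gamma_s=\Lambda_s=\pr$. Define
\[
U=\int_0^\infty e^{-s/2}\,\Gamma_s\,d\beta_s.
\]
By~\eqref{eq:sde}, $U=\pr a_S+hZ$ on the event $\{\zeta=S\}$. Here, for finite $S$, the vector $Z=\int_S^\infty e^{-(s-S)/2}\pr\,d\beta_s$ is standard Gaussian and independent of $\cF_S$. Since $\PP(\zeta<S)\le C\varepsilon$, it suffices to compare the law of $U$ with $\gamma_d$.

\emph{Step 1: a nearby integrand with deterministic total covariance.}
Let $A_s=\Lambda_s\Lambda_s^\top$. For $s<\zeta$ we have $I-A_s=\pr(Q_s-Q_0)^2\pr^\top$, so $\|A_s-I\|_F\le1/16$ for all $s$. Let $\bar A$ be the moving average defined by
\[
\frac{d}{ds}\bar A_s=K_s:=A_s-\bar A_s,\qquad \bar A_0=I.
\]
Then $\|\bar A_s-I\|_F\le1/16$ and $\|K_s\|_F\le1/8$. Also $A_s-2K_s=\bar A_s-K_s\succeq I/2$. Set
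\[
\widetilde\Gamma_s=(A_s-2K_s)^{1/2}A_s^{-1/2}\Lambda_s .
\]
On every path,
\begin{equation}\label{eq:totalcov}
\int_0^\infty e^{-s}\,\widetilde\Gamma_s\widetilde\Gamma_s^\top ds=\int_0^\infty e^{-s}(\bar A_s-K_s)\,ds=-\int_0^\infty\frac d{ds}\big(e^{-s}\bar A_s\big)ds=I.
\end{equation}

We now bound $K$. Before $\zeta$ we have $dK_s=-K_s\,ds+\pr\,dQ_s\,\pr^\top$, with $K_0=0$. It\^o's formula for $\|K_s\|_F^2$, the bound $\|K_s\|_F\le1/8$, and the last assertion of Lemma~\ref{lem:stop} give $\E\int_0^\zeta\|K_s\|_F^2ds\le C\varepsilon$. If $\zeta<\infty$, then $K_s=e^{-(s-\zeta)}(I-\bar A_\zeta)$ for $s\ge\zeta$, and $\|I-\bar A_\zeta\|_F\le\sup_{s\le\zeta}\|Q_s-Q_0\|_F$. Hence $\E\int_0^\infty\|K_s\|_F^2ds\le C\varepsilon$.

The rows of $A_s^{-1/2}\Lambda_s$ are orthonormal, and the matrix square root is $1$-Lipschitz in the Frobenius norm on $\{A\succeq I/2\}$. Thus $\|\widetilde\Gamma_s-\Lambda_s\|_F\le2\|K_s\|_F$. In addition, $\|\Gamma_s-\Lambda_s\|_F^2\le\delta_s\mathbf 1_{\{s<\zeta\}}$. Therefore
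\begin{equation}\label{eq:close}
\E\int_0^\infty\|\Gamma_s-\widetilde\Gamma_s\|_F^2\,ds\le C\varepsilon.
\end{equation}

\emph{Step 2: turning the difference into a drift.}
This step follows \citet{EMZ}. Let
\[
v_s=\int_0^se^{-(s-r)/2}(\Gamma_r-\widetilde\Gamma_r)\,d\beta_r,\qquad
q_s=\widetilde\Gamma_s^\top(\widetilde\Gamma_s\widetilde\Gamma_s^\top)^{-1}v_s.
\]
Then $|q_s|^2\le2|v_s|^2$, so It\^o's isometry and~\eqref{eq:close} give $\E\int_0^\infty|q_s|^2ds\le C\varepsilon$. We have
\[
d(e^{-s/2}v_s)=-e^{-s/2}v_s\,ds+e^{-s/2}(\Gamma_s-\widetilde\Gamma_s)\,d\beta_s,
\]
and $e^{-s/2}v_s\to0$ in $L^2$. Since $\widetilde\Gamma_sq_s=v_s$, it follows that
\[
U=\int_0^\infty e^{-s/2}\,\widetilde\Gamma_s\,(d\beta_s+q_s\,ds).
\]
Let $q'$ equal $q$ until $\int_0^s|q|^2$ reaches $1$, and vanish afterwards. Define $U'$ by the last display with $q'$ in place of $q$. Then $\PP(U\ne U')\le C\varepsilon$.

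By Novikov's criterion and Girsanov's theorem, $\beta_s+\int_0^sq'_r\,dr$ is a Brownian motion under the probability measure
\[
d\mathbb Q=\exp\Big(-\int_0^\infty q'_s\cdot d\beta_s-\frac12\int_0^\infty|q'_s|^2ds\Big)d\PP.
\]
Under $\mathbb Q$, the vector $U'$ is the terminal value of a continuous martingale whose total covariation is $I$, by~\eqref{eq:totalcov}. The associated complex exponential martingales are bounded, so $\E_{\mathbb Q}\exp(i\langle y,U'\rangle+|y|^2/2)=1$ for all $y\in\R^d$. Thus $U'\sim\gamma_d$ under $\mathbb Q$. Finally, $\mathrm{KL}(\PP\,\|\,\mathbb Q)=\frac12\E\int_0^\infty|q'_s|^2ds\le C\varepsilon$, and Pinsker's inequality completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Apply Theorem~\ref{th:local} with $S=\infty$. By (i), $X=(\pr X,f(\pr X))$ outside an event of probability $C\varepsilon/\theta^2$. By (ii), the law of $\pr X$ is within $C\sqrt\varepsilon$ of $\gamma_d$. With Lemma~\ref{lem:trunc}, this gives, for every $\nu\in\mathcal P$,
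\begin{equation}\label{eq:localTV}
\TV(\nu,\cC(1,\theta))\le C\big(\sqrt{\cE_\infty[\nu]}+\cE_\infty[\nu]/\theta^2\big).
\end{equation}
Take $\nu=\nu_y$, rescale by $\sigma$, and average over $y$ using~\eqref{eq:average} and Jensen's inequality. This proves the first claim. The integrand is measurable because $y\mapsto\mu_{y,\sigma}$ is continuous in total variation.

By the same continuity, $\R^D$ can be partitioned into countably many Borel sets on each of which $\mu_{y,\sigma}$ varies as little as we wish. Choose one nearly optimal chart for each set. The second claim then follows from $\mu=\int\mu_{y,\sigma}P_\sigma(y)\,dy$ and the convexity of $\TV$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:tangent}}
\begin{proof}
The hypothesis implies $\liminf_{\sigma\to0}\cE(\sigma)=0$. By Theorem~\ref{th:main}, $\mu$ is a limit in total variation of countable mixtures of charts. It is therefore absolutely continuous with respect to volume on the union of the countably many graphs involved.

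Now fix $\sigma$ and $y$. By Theorem~\ref{th:local}(i), a graph of slope $\theta$ over $\widehat T_y$ carries all but $C\cE^\flat_\infty[\nu_y]/\theta^2$ of the mass of $\mu_{y,\sigma}$. Two Lipschitz graphs have the same tangent space at almost every point of their intersection. Hence $\sin\Theta(\widehat T_y,T_x)\le\theta$ for $\mu$-almost every $x$ on this graph. Average over $y$, using Lemma~\ref{lem:trunc} and~\eqref{eq:average}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:converse}}\label{sec:pf-converse}
Both theorems rest on one identity. Let $m(s)=\E\tr B_s$. By~\eqref{eq:sde}, $m'=\E\tr(B_s-B_s^2)$. Integrating~\eqref{eq:defect}, we obtain for finite $S$
\begin{equation}\label{eq:identity}
\int_0^S\E\delta_s\,ds=3\int_0^S\E\,b(B_s)\,ds+\int_0^S(d-m(s))\,ds+m(0)-m(S).
\end{equation}

\subsubsection{Proof of Theorem~\ref{th:chart}}
\begin{proof}
Let $c_j$ be the squared $L^2(\gamma_d)$ norm of the component of $f$ in the $j$-th Hermite chaos. Put
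\[
v=\sum_{j\ge1}c_j=\E|f(U)-\E f(U)|^2,\qquad L=\sum_{j\ge1}jc_j=\int\|\nabla f\|_F^2\,d\gamma_d .
\]
Then $v\le L\le1$.

Given $\pr\omega_s$, the vector $U$ is Gaussian with covariance $I/t$. Let $\ell$ be the best affine approximation of $f$ in $L^2$ of this conditional law, and put $\varrho=1-1/t$. By Mehler's formula,
\begin{align*}
\E|f(U)-\ell(U)|^2
&=\E|f(U)|^2-\E\big|\E[f(U)\mid\pr\omega_s]\big|^2-t^{-1}\E\big\|\E[\nabla f(U)\mid\pr\omega_s]\big\|_F^2\\
&=\sum_{j\ge1}\big(1-\varrho^j-j(1-\varrho)\varrho^{j-1}\big)c_j
=(1-\varrho)^2\sum_{j\ge1}c_j\,\frac d{d\varrho}\,\frac{1-\varrho^j}{1-\varrho}.
\end{align*}
The quantity $b(B_s)/t$ is the least conditional mean squared distance, given $\cF_s$, from $X$ to an affine $d$-plane. The graph of $\ell$ is such a plane and is $\cF_s$-measurable. Hence $\E\,b(B_s)\le t\,\E|f(U)-\ell(U)|^2$. Since $t\,ds=d\varrho/(1-\varrho)^2$,
\[
\int_0^\infty\E\,b(B_s)\,ds\le\sum_{j\ge1}(j-1)c_j=L-v.
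\]

Next, the mutual information between $X$ and $\lambda X+W'_\lambda$ has derivative in $\lambda$ equal to half the minimum mean squared error of estimating $X$ \citep{GSV}. Together with the data processing inequality, this gives
\[
\int_0^Sm(s)\,ds=2I(X;\omega_S)\ge2I(U;\pr\omega_S)=d\cdot S .
\]
So the second term on the right of~\eqref{eq:identity} is nonpositive, and $\limsup_{S\to\infty}m(S)\ge d$. As $m(0)=d+v$, we obtain $\int_0^\infty\E\delta_s\,ds\le3(L-v)+v$.

Finally, $B_0$ has the principal submatrix $I_d$, so its $d$ largest eigenvalues are at least one. The nonnegative numbers $\lambda_i-1$ for $i\le d$ and $\lambda_i$ for $i>d$ add up to $v$. Thus $\delta_0\le v^2+v\le2v$, and $\cE_\infty[\nu]\le3L$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:equiv}}
\begin{proof}
The energy is invariant under rigid motions. By Theorem~\ref{th:chart}, every element of $\cC(1,\theta)$ has energy at most $3\theta^2$, which gives the first inequality. For the second, note that $\mathcal D[\nu]\le1$. If $\TV(\nu,\nu')+\cE_\infty[\nu']\le q$ with $0<q\le1$, then~\eqref{eq:localTV} for $\nu'$ with $\theta=q^{1/4}$ yields $\mathcal D[\nu]\le C\sqrt q$.
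\end{proof}

\subsubsection{Proof of Theorem~\ref{th:reach}}
\begin{proof}
Let $P_T(x)$ and $P_N(x)$ be the tangential and normal projectors at $x\in M$, and let $\vec H_x$ be the trace of the second fundamental form. We use the following standard consequences of positive reach \citep{Federer,NSW}. For $x,x'\in M$ and $R\le\tau/4$,
\[
|P_N(x)(x'-x)|\le\frac{|x'-x|^2}{2\tau},\qquad |\vec H_x|\le\frac d\tau,\qquad
2^{-d}\le\frac{\operatorname{vol}\{x''\in M:|x''-x|<R\}}{\kappa_dR^d}\le2^d.
\]
Fix $r\le\sigma$ and write $Y=Y_r$ and $J=J_r(Y)$. Put $g(r)=\E\tr(P_N(X)J)$, so that $\E\,b(J)\le g(r)$.

\emph{Step 1: $g(r)\le Cd^2r^2/\tau^2$.}
Let $X'$ be a conditionally independent copy of $X$ given $Y$. For any estimator $\hat x=\hat x(Y)$,
\[
g(r)\le\frac{\E|P_N(X)(X'-X)|^2}{r^2}\le\frac{\E|X'-X|^4}{4\tau^2r^2}\le\frac{4\,\E|X-\hat x|^4}{\tau^2r^2}.
\]
Let $\rho=r\sqrt d\le\tau/32$. Fix a maximal $\rho$-separated subset of $M$, and let $\hat x$ be its point nearest to $Y$. For $R\ge\rho$, the volume bounds show that the number of net points within distance $R$ of $X$ is at most $(16R/\rho)^d$ if $R\le\tau/8$, and at most $v_M(32R/\rho)^d$ otherwise. In the second case $\log v_M\le R^2/(16r^2)$, by the assumption on $\sigma$.

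Given $X$, a net point at distance $R\ge\rho$ from $X$ is selected only if it is at least as close to $Y$ as a fixed net point within $\rho$ of $X$. This is a half-space event of probability at most $\exp(-(R-\rho)^2/(8r^2))$. Hence, for integers $j\ge2$,
\[
\PP\big\{(j-1)\rho<|X-\hat x|\le j\rho\big\}\le\Big(32j\,e^{j^2/16-(j-2)^2/8}\Big)^d .
\]
The right side is at most $e^{-j}$ once $j$ exceeds an absolute constant. So $\E|X-\hat x|^4\le C\rho^4$, as required.

\emph{Step 2: the trace of $J$.}
Let
\[
Z=\frac{Y-X}r,\qquad \xi=\frac{X-\E[X\mid Y]}r,\qquad w=\vec H_X+\nabla^M\log p(X),\qquad k=r\,\E\langle\xi,w\rangle.
\]
Apply the divergence theorem $\int_M\operatorname{div}_MF=-\int_M\langle F,\vec H\rangle$ to $F(x)=(x-\E[X\mid Y=y])\,p(x)e^{-|x-y|^2/2r^2}$, and integrate over $y$. This gives
\[
\E\langle\xi,P_T(X)Z\rangle=-d-k.
\]
At fixed $X$, the derivative of $\xi$ with respect to $Z$ is $-J$. Gaussian integration by parts therefore gives $\E\langle\xi,P_N(X)Z\rangle=-g(r)$. Since $\xi+Z$ is a function of $Y$ and $\E[\xi\mid Y]=0$,
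\[
\E\tr J=\E|\xi|^2=-\E\langle\xi,Z\rangle=d+k+g(r).
\]
Expanding squares, and using that $Z$ is independent of $X$, we find
\[
0\le\E|\xi+P_T(X)Z|^2=g(r)-k,\qquad
0\le\E|\xi+P_T(X)Z+rw|^2=g(r)+k+r^2\E|w|^2.
\]
As $\E|w|^2\le d^2/\tau^2+\mathcal I$, it follows that
\[
-r^2(d^2/\tau^2+\mathcal I)\le\E\tr J-d\le2g(r).
\]

\emph{Step 3: conclusion.}
Average~\eqref{eq:identity} for $\nu_y$ over $y\sim P_\sigma$, insert the bounds of Steps 1 and 2 with $r=\sigma e^{-s/2}$, and let $S\to\infty$. This proves the integral bound. The last assertion follows by choosing $r\in[\sigma/2,\sigma]$ at which $\Delta(r)$ does not exceed its logarithmic average over that interval.
\end{proof}

\appendix
\section{Proof of Lemmas in Section~\ref{sec:charts}}\label{app:lemmas}
Let $\mathcal U=\{B\succeq0:\delta(B)\le1/16\}$. For $B\in\mathcal U$, the $d$ largest eigenvalues lie in $[\frac34,\frac54]$ and the others in $[0,\frac1{16}]$. So $Q$, $b$, and $\delta$ are smooth near $\mathcal U$. Both lemmas use the following inequality, valid for every bounded stopping time $\varsigma$:
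\begin{equation}\label{eq:third}
\E\int_0^\varsigma\|T_s\|^2\,\mathbf 1_{\{B_s\in\mathcal U\}}\,ds\le9\Big(\delta_0+\E\delta_\varsigma+\E\int_0^\varsigma\delta_s\,ds\Big).
\end{equation}
To prove it, let
\[
\psi(\lambda)=\frac{(1-\lambda)^2}{1+\lambda}=\lambda-3+\frac4{1+\lambda},\qquad \Psi(B)=\tr\psi(B)-(D-d).
\]
For $\lambda\ge0$ we have $0\le\psi(\lambda)\le(1-\lambda)^2$ and $|\psi(\lambda)-1|\le3\lambda$. Hence $|\Psi|\le3\delta$. With $R=(I+B_s)^{-1}$, equation~\eqref{eq:sde} shows that the drift of $\Psi(B_s)$ is
\[
-\sum_j\frac{\lambda_j(\lambda_j+3)(1-\lambda_j)^2}{(1+\lambda_j)^2}+4\sum_i\tr\big(RT_s^iRT_s^iR\big).
\]
Each summand in the first sum is at most $3\min\{(1-\lambda_j)^2,\lambda_j(1+\lambda_j)\}$, so the first term is at least $-3\delta_s$. In an eigenbasis of $B_s$, the second term equals
\[
4\sum_{i,j,k}\frac{(T_s^i)_{jk}^2}{(1+\lambda_j)^2(1+\lambda_k)}.
\]
This is always nonnegative, and on $\mathcal U$ it is at least $4(4/9)^3\|T_s\|^2\ge\frac13\|T_s\|^2$. The stochastic integral in $d\Psi(B_s)$ is a martingale because $\psi'$ is bounded. Taking expectations at time $\varsigma$ gives~\eqref{eq:third}.

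\subsection{Proof of Lemma~\ref{lem:trunc}}
\begin{proof}
We may assume that $\delta_0<1/16$ and $\cE_S[\nu]<\infty$. Suppose first that $S<\infty$. Let $\varsigma$ be the minimum of $S$ and the first time at which $\delta_s=1/16$. Before $\varsigma$, the first-order part of the drift of $\delta_s$ is
\[
-2\sum_{j\le d}\lambda_j(1-\lambda_j)^2+\sum_{j>d}\lambda_j(1-\lambda_j)(1+2\lambda_j)\le\delta_s .
\]
The second-order part is at most $\|T_s\|^2$, by~\eqref{eq:defect} and the concavity of $b$. Using~\eqref{eq:third} at the deterministic time $S$, we get
\[
\E\delta_\varsigma\le\delta_0+\E\int_0^\varsigma(\delta_s+\|T_s\|^2)\,ds\le10\,\cE_S[\nu].
\]
So $\delta_s$ reaches $1/16$ on $[0,S]$ with probability at most $160\,\cE_S[\nu]$. For $S=\infty$, the same bound follows by taking finite horizons $S'\to\infty$ along which $\E\delta_{S'}\to0$. In both cases $\cE_S^\flat[\nu]\le161\,\cE_S[\nu]$.
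\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}
\begin{proof}
Since $\delta_0$ is deterministic and $\varepsilon<1$, we have $\delta_0<1/16$ and $\delta_0\le\varepsilon$. Let $\zeta_1$ be the minimum of $S$ and the first time at which $\delta_s=1/16$ or $\int_0^s\delta=1$. On $\{\zeta_1<S\}$ we have $\Xi_S=1$. Moreover, $\int_0^{\zeta_1}\delta_s\,ds\le\Xi_S$, and $\delta_{\zeta_1}\le\Xi_S$ whenever $\zeta_1$ is finite. Hence $\PP(\zeta_1<S)\le\varepsilon$ and $\E\int_0^{\zeta_1}\delta_s\,ds\le\varepsilon$. If $S<\infty$, then~\eqref{eq:third} gives
\begin{equation}\label{eq:Tbound}
\E\int_0^{\zeta_1}\|T_s\|^2ds\le27\varepsilon.
\end{equation}
If $S=\infty$, we apply~\eqref{eq:third} to $\zeta_1\wedge S'$. The function $S'\mapsto\E[\delta_{S'}\mathbf 1_{\{\zeta_1>S'\}}]$ is integrable, so it tends to zero along some sequence $S'\to\infty$, and~\eqref{eq:Tbound} follows again.

Near $\mathcal U$ we have $Q(B)=\frac1{2\pi i}\oint R_z\,dz$, where $R_z=(z-B)^{-1}$ and the contour is $|z-1|=\frac12$. On this contour, $\|R_z\|_{\mathrm{op}}\le4$ for $B\in\mathcal U$. For symmetric $H$,
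\[
DQ[H]=\frac1{2\pi i}\oint R_zHR_z\,dz,\qquad \tfrac12D^2Q[H,H]=\frac1{2\pi i}\oint R_zHR_zHR_z\,dz .
\]
These have Frobenius norms at most $8\|H\|_F$ and $32\|H\|_F^2$, respectively. If $H$ commutes with $B$, then $DQ[H]=0$, because $\oint R_z^2\,dz=0$. In particular, the drift $B_s-B_s^2$ does not move $Q_s$. It\^o's formula gives $Q_{s\wedge\zeta_1}=Q_0+L_s+V_s$, where
\[
L_s=\sum_i\int_0^{s\wedge\zeta_1}DQ[T_r^i]\,d\beta_r^i,\qquad
V_s=\frac12\sum_i\int_0^{s\wedge\zeta_1}D^2Q[T_r^i,T_r^i]\,dr.
\]
By~\eqref{eq:Tbound}, the expected quadratic variation of $L$ and the expected total variation of $V$ are at most $C\varepsilon$. For $x,y\ge0$ we have $\min\{1,x+y\}^2\le2x^2+2y$. Doob's inequality therefore yields
\[
\E\sup_{s\ge0}\min\{1,\|Q_{s\wedge\zeta_1}-Q_0\|_F\}^2\le C\varepsilon .
\]
Let $\zeta$ be the minimum of $\zeta_1$ and the first time at which $\|Q_s-Q_0\|_F=1/4$. The last display gives $\PP(\zeta<\zeta_1)\le C\varepsilon$, and all the assertions follow.
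\end{proof}

\end{document}
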